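# Stable quantum tomography of a fixed pure state from three full-rank observables

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Voroninski [1] showed that PhaseLift [2] recovers a fixed pure state, with high probability, from its outcome distributions in $r=O(1)$ independent Haar distributed bases. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $U_1,\dots,U_r$ be orthogonal or unitary matrices on $\mathbb F^n$, and put
$$\mathcal A(X)=\big(\operatorname{diag}(U_iXU_i^*)\big)_{i=1}^r .$$
His result says that $xx^*$ is the only $X\succeq0$ with $\mathcal A(X)=\mathcal A(xx^*)$. For noisy data $b=\mathcal A(\rho)+w$ one solves, as in [3],
$$\text{minimize }\ \|\mathcal A(X)-b\|_1\qquad\text{subject to }\ X\succeq0. \tag{1.1}$$
The constant $r$ is not specified in [1], and extensions to noise and to rank $k$ are indicated there without proof.

Wright conjectured that three observables determine all pure states. This is false [4, 5], while four suffice [6]. Several results with few bases have followed.

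- Five bases determine every pure state among all states [7], and $4k+1$ bases do so for almost every state of rank $k$ [8]. No dimension-free bound on the noise amplification is proved there.
- Three bases can estimate a generic state that is known to be pure [9].
- Five independent Haar bases separate all pairs of pure states with a dimension-free constant [10, 11]. This does not control mixed states, so it gives no guarantee for (1.1).

See also [12] on minimality and stability for pure states. Dimension-free guarantees for convex programs, such as [3, 13], use a large multiple of the minimal number of measurements.

In this paper we keep each $U_i$ Haar distributed, drop their independence, and find the exact number of observables that dimension-free recovery of a fixed state requires. For complex pure states it is three.

We write $\|\cdot\|_1$ for the trace or $\ell_1$ norm, $\|\cdot\|_2$ for the Frobenius or Euclidean norm, and $\|\cdot\|$ for the operator norm. The negative part of a number or Hermitian matrix is $H_-=(|H|-H)/2$. All matrices have entries in $\mathbb F$, and $\beta=\dim_{\mathbb R}\mathbb F$. For a subspace $E$ with orthogonal projection $P$, put $P^\perp=I-P$ and $H_{T^\perp}=P^\perp HP^\perp$. We call $\mathcal A$ **$C$-stable at $E$** if
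$$\|H\|_1\le C\Big(\|\mathcal A(H)\|_1+\operatorname{Tr}\big[(H_{T^\perp})_-\big]\Big)\quad\text{for all Hermitian }H. \tag{1.2}$$
If $H=X-\rho$ with $X,\rho\succeq0$, the last term is at most $\operatorname{Tr}(P^\perp\rho)$. So (1.2) implies that, for all $\rho\succeq0$ and all $w$, every solution of (1.1) obeys
$$\|\hat X-\rho\|_1\le C\big(2\|w\|_1+\operatorname{Tr}(P^\perp\rho)\big). \tag{1.3}$$
In particular, PhaseLift recovers every state supported on $E$ exactly from noiseless data.

**Theorem 1.1.** *For each $k\ge1$ there are $C_k,c_k,n_k>0$ with the following property. Let $n\ge n_k$ and $r=\beta k+1$. There are dependent random matrices $U_1,\dots,U_r$, each Haar distributed, such that for every fixed $k$-dimensional $E\subset\mathbb F^n$, the map $\mathcal A$ is $C_k$-stable at $E$ with probability at least $1-e^{-c_kn}$.*

Thus three complex bases, or two real ones, suffice for a fixed pure state. With one basis fewer, dimension-free stability fails for all bases, at every state of rank $k$, and whatever algorithm is used.

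**Theorem 1.2.** *Let $r\le\beta k$ and $n\ge k^2+2$. For any $U_1,\dots,U_r$ and any density matrix $\rho$ of rank $k$, there are density matrices $X\ne\rho$ of rank $k$, arbitrarily close to $\rho$, with*
$$\|X-\rho\|_1\ge\frac{\sqrt n}{4k^{3/2}}\,\|\mathcal A(X-\rho)\|_1 .$$

In [1], faster exponential rates of concentration are obtained by increasing $r$. For pure states we can keep $r$ fixed and increase the stability constant instead.

**Theorem 1.3.** *There are absolute constants $c,C_0,n_0>0$ such that the following holds for $n\ge n_0$ and $C\ge C_0$.*

1. *There are $\beta+1$ dependent Haar distributed matrices for which, at each fixed line $E$, $C$-stability fails with probability at most $C^{-cn}$.*
2. *For any distribution on triples of unitary matrices on $\mathbb C^n$, there is a line at which $C$-stability fails with probability at least $(2/C)^{n-1}$.*

The construction is a form of holography. Split $\mathbb F^n=\mathbb F^d\oplus\mathbb F^N$ into a small reference block and a large object block, and denote the blocks of $H$ by $H_{00},H_{01},H_{10},H_{11}$. Given $M_1,\dots,M_N\in\mathbb F^{d\times k}$, define $V_1,\dots,V_k\in\mathbb F^{N\times d}$ by $V_l^*e_j=M_je_l$. We use the $\beta k+1$ matrices
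$$I\quad\text{and}\quad e^{\theta K_{l,\omega}},\qquad K_{l,\omega}=\begin{pmatrix}0&-\bar\omega V_l^*\\ \omega V_l&0\end{pmatrix},\quad 1\le l\le k, \tag{1.4}$$
where $\omega=1$ in the real case and $\omega\in\{1,\mathrm i\}$ in the complex case. At the end, all of them are multiplied on the right by one Haar matrix.

Reading a state from its interference with a reference coordinate appears in [14]. The use of the trace and a Schur complement to exclude mixed states is from [8]. The difficulty here is that the reference is unknown and no basis is left over to measure it. We show that, by positivity, each object coordinate gives a linear *inequality* for the reference block. When $N\gg d$, these inequalities and the trace determine that block.

The next lemma lists the properties we need. For $X\in\mathbb F^{N\times d}$ put
$$\Gamma(X)=\big(\operatorname{diag}(XV_l^*),\ \operatorname{diag}(V_l^*X)\big)_{l=1}^k .$$

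**Lemma 1.4.** *Let $E$ be the range of $Z=\binom hz$, where $h\in\mathbb F^{d\times k}$ and $z\in\mathbb F^{N\times k}$, and put $z_j=z^*e_j$. Suppose that the following hold for some $0<\delta\le1$.*

*(P1) $\|V_l\|\le1/\delta$ for all $l$, $\|Z\|_2\le1/\delta$, and $h^*h\succeq\delta^2I$.*

*(P2) There are $J\subset\{1,\dots,N\}$ and vectors $q_j\in\mathbb F^k$, $j\in J$, with $h^*M_jq_j=z_j$ and $\|q_j\|_2\le1/\delta$, such that the vectors $b_j=M_jq_j$ satisfy*
$$\sum_{j\in J}(b_j^*\Delta b_j)_-+|\operatorname{Tr}\Delta|\ge\delta\|\Delta\|_1$$
*for all Hermitian $d\times d$ matrices $\Delta$ with at most $k$ negative eigenvalues.*

*(P3) $\|\Gamma(Yh^*)\|_1\ge\delta\|Y\|_2$ for all $Y\in\mathbb F^{N\times k}$.*

*Put $\mu=\delta^{12}/(71k)^2$ and $\theta=\mu\delta^2/(4k)$. Then the map $\mathcal A$ given by (1.4) is $10^{10}k^7\delta^{-26}$-stable at $E$.*

Section 2 proves the lemma, Section 3 verifies its hypotheses, and Section 4 proves the lower bounds.

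## 2 Stability from an unknown reference

We use throughout that $\|\operatorname{diag}X\|_1\le\|X\|_1$ for every square matrix $X$. With (P1), this gives
$$\|\Gamma(X)\|_1\le2k\delta^{-1}\|X\|_1. \tag{2.1}$$
Let $H$ be Hermitian with $H_{T^\perp}\succeq0$ and $\|H\|_1=1$, and put
$$L=\|\operatorname{diag}H\|_1+\|\Gamma(H_{10})\|_1 .$$
We first show that $L\ge\mu$, and then compare $L$ with $\|\mathcal A(H)\|_1$.

### 2.1 Behavior of $H_{00}$

For $j\in J$, the vector $\binom{-b_j}{e_j}$ is orthogonal to $E$, because $h^*b_j=z_j$. Hence
$$0\le b_j^*H_{00}b_j-2\operatorname{Re}(e_j^*H_{10}M_jq_j)+(H_{11})_{jj}.$$
The entries of the row vector $e_j^*H_{10}M_j$ are the numbers $(H_{10}V_l^*)_{jj}$, which occur in $\Gamma(H_{10})$. Summing over $j$, we get
$$\sum_{j\in J}(b_j^*H_{00}b_j)_-+|\operatorname{Tr}H_{00}|\le2\delta^{-1}L .$$
The matrix $H$ is nonnegative on a subspace of codimension $k$. So $H$ and its compression $H_{00}$ have at most $k$ negative eigenvalues, and (P2) yields
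$$a:=\|H_{00}\|_1\le2\delta^{-2}L. \tag{2.2}$$
Also $a\le1$, so $a\le\sqrt a$.

### 2.2 Behavior of $H_{10}$ and $H_{11}$

Put
$$h^+=h(h^*h)^{-1},\qquad Q=I_d-h^+h^*,\qquad B=h^+z^*,\qquad Y=H_{10}h^+ .$$
Then $Q$ is the orthogonal projection onto $\ker h^*$, $\|B\|\le\delta^{-2}$, and
$$H_{10}=Yh^*+H_{10}Q.$$
The matrix $\Pi=\begin{pmatrix}Q&-B\\0&I\end{pmatrix}$ satisfies $Z^*\Pi=0$. Therefore $S=\Pi^*H\Pi\succeq0$. Its blocks are
$$S_{00}=QH_{00}Q,\qquad S_{10}=H_{10}Q-B^*H_{00}Q,\qquad S_{11}=H_{11}-Yz^*-zY^*+B^*H_{00}B .$$

We have $\operatorname{Tr}S_{00}\le a$ and $\operatorname{Tr}S_{11}\le(1+\|B\|^2)\|H\|_1\le2\delta^{-4}$. Writing $S$ as a Gram matrix shows that $\|S_{10}\|_1^2\le\operatorname{Tr}S_{00}\operatorname{Tr}S_{11}$. Thus
$$\|H_{10}Q\|_1\le\sqrt2\,\delta^{-2}\sqrt a+\delta^{-2}a\le3\delta^{-2}\sqrt a .$$
By (P3) and (2.1),
$$\delta\|Y\|_2\le\|\Gamma(H_{10})\|_1+\|\Gamma(H_{10}Q)\|_1\le L+6k\delta^{-3}\sqrt a. \tag{2.3}$$
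Both $\|Yh^*\|_1$ and $\|Yz^*\|_1$ are at most $\delta^{-1}\|Y\|_2$. In particular,
$$\|H_{10}\|_1\le\delta^{-1}\|Y\|_2+3\delta^{-2}\sqrt a .$$
Since $S_{11}\succeq0$,
$$\|H_{11}\|_1\le|\operatorname{Tr}H_{11}|+2\|H_{11}-S_{11}\|_1\le L+4\delta^{-1}\|Y\|_2+2\delta^{-4}a .$$
Adding the blocks and using (2.3) and (2.2), we obtain
$$1=\|H\|_1\le L+6\delta^{-1}\|Y\|_2+9\delta^{-4}\sqrt a\le7\delta^{-2}L+64k\delta^{-6}\sqrt L .$$
If $L\le1$, the right side is at most $71k\delta^{-6}\sqrt L$. So $L\ge\mu$ in every case.

### 2.3 From commutators to observables

For $K=K_{l,\omega}$, the diagonal of $[K,H]$ consists of the two vectors
$$-2\operatorname{Re}\big(\bar\omega\operatorname{diag}(V_l^*H_{10})\big),\qquad 2\operatorname{Re}\big(\bar\omega\operatorname{diag}(H_{10}V_l^*)\big).$$
Hence $2\|\Gamma(H_{10})\|_1\le\sum_{l,\omega}\|\operatorname{diag}[K_{l,\omega},H]\|_1$. The matrix $K$ is skew-Hermitian with $\|K\|\le1/\delta$, so Taylor's formula gives
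$$\big\|e^{\theta K}He^{-\theta K}-H-\theta[K,H]\big\|_1\le2\theta^2\delta^{-2}.$$
There are at most $2k$ pairs $(l,\omega)$, and $\theta\le1$. It follows that
$$\mu\le L\le\frac{2k}\theta\|\mathcal A(H)\|_1+2k\theta\delta^{-2}=\frac{2k}\theta\|\mathcal A(H)\|_1+\frac\mu2 .$$
By homogeneity, $\|H\|_1\le\frac{4k}{\mu\theta}\|\mathcal A(H)\|_1$ whenever $H_{T^\perp}\succeq0$.

For general $H$, apply this to $H+(H_{T^\perp})_-$. Since $\|\mathcal A(X)\|_1\le r\|X\|_1$, we get (1.2) with constant
$$(r+1)\frac{4k}{\mu\theta}\le64\cdot71^4\,k^7\delta^{-26}\le10^{10}k^7\delta^{-26}.$$
This proves Lemma 1.4. ∎

## 3 Restricted isometry properties of type 1

A standard Gaussian vector $g$ over $\mathbb F$ is normalized by $\mathbb E gg^*=I$. We use the following standard estimate [16, Section 4.6]. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie in
$$\big[\sqrt p-C'(\sqrt q+u),\ \sqrt p+C'(\sqrt q+u)\big] \tag{3.1}$$
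with probability at least $1-2e^{-u^2}$, where $C'$ is absolute.

Let $M_1,\dots,M_N$ and $Z$ have independent centered Gaussian entries of variance $1/d$. Take $d=\lfloor\varepsilon n\rfloor$ and $N=n-d$, where $\varepsilon=\varepsilon(k)\le1/2$ is fixed in Section 3.1. In this section constants depend only on $k$, and $n$ is large. "With high probability" means with probability at least $1-e^{-c'n}$ for such a constant $c'>0$.

By (3.1), with high probability
$$\tfrac14I\preceq h^*h\preceq4I,\qquad \max_l\|V_l\|\le\Lambda,\qquad\|Z\|_2\le\Lambda, \tag{3.2}$$
where $\Lambda=\Lambda(k,\varepsilon)\ge1$. This gives (P1).

### 3.1 A one-sided property for the reference block

Let $\eta=1/(200\sqrt k)$. Let $\mathcal D$ be the set of Hermitian $d\times d$ matrices $\Delta$ with at most $k$ negative eigenvalues, $\|\Delta\|_1=1$ and $|\operatorname{Tr}\Delta|\le\eta$. For $\delta\le\eta$, it is enough to check (P2) on $\mathcal D$.

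We claim that for $\Delta\in\mathcal D$ and standard Gaussian $g\in\mathbb F^d$,
$$\mathbb P(g^*\Delta g\le-2\eta)\ge\tfrac1{256}. \tag{3.3}$$
Put $\xi=g^*\Delta g-\operatorname{Tr}\Delta$ and $v^2=\mathbb E\xi^2$. Then
$$v\ge\|\Delta\|_2\ge\frac{\operatorname{Tr}\Delta_-}{\sqrt k}\ge\frac1{4\sqrt k}.$$
The variable $\xi$ is a sum of independent centered terms of kurtosis at most $15$, so $\mathbb E\xi^4\le15v^4$. Hölder's inequality gives $\mathbb E\xi_-=\frac12\mathbb E|\xi|\ge v/8$. By Cauchy–Schwarz, $\mathbb P(\xi\le-v/16)\ge1/256$. Since $v/16\ge3\eta$, this proves (3.3).

Now condition on $h$ with $\frac14I\preceq h^*h\preceq4I$. Define
$$q_j=(h^*M_j)^{-1}z_j,\qquad J=\{j:1\le\|q_j\|_2\le2\},\qquad a_j=\sqrt d\,M_jq_j\,\mathbf 1_{\{j\in J\}} .$$
The vectors $a_j$ are independent and identically distributed. They are not Gaussian, because $q_j$ depends on $M_j$. We handle this by a change of variables.

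Put $R_j=\sqrt d\,h^*M_j$. This matrix is distributed as $(h^*h)^{1/2}$ times a $k\times k$ standard Gaussian matrix. So there is $\tau=\tau(k)>0$ such that the event $\Omega_j$, that all its singular values lie in $[\tau,1/\tau]$, has probability at least $1-1/512$.

Given $M_j$, the vector $q_j$ has density $q\mapsto|\det R_j|^\beta\varphi(R_jq)$, where $\varphi$ is the standard Gaussian density on $\mathbb F^k$. On $\Omega_j$, this density is at least some $\kappa=\kappa(k)>0$ for $\|q\|_2\le2$. For each *fixed* $q$, the vector $\sqrt d\,M_jq$ is distributed as $\|q\|_2\,g$. Fubini's theorem and (3.3) therefore give, for all $\Delta\in\mathcal D$,
$$
\begin{aligned}
\mathbb P(a_j^*\Delta a_j\le-2\eta)&\ge\kappa\int_{1\le\|q\|_2\le2}\mathbb P\big(\Omega_j\cap\{d\,q^*M_j^*\Delta M_jq\le-2\eta\}\big)\,\mathrm dq\\
&\ge\frac\kappa{512}\operatorname{vol}\{1\le\|q\|_2\le2\}=:p .
\end{aligned}
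$$
Here $p>0$ depends only on $k$.

To make the bound uniform in $\Delta$, we use a one-sided form of Mendelson's small-ball method [15], which was applied to rank-one measurements in [13]. Let $\psi$ equal $1$ on $(-\infty,-2\eta]$, equal $0$ on $[-\eta,\infty)$, and be linear in between. Put
$$F=\sup_{\Delta\in\mathcal D}\sum_{j=1}^N\big(\mathbb E\psi(a_j^*\Delta a_j)-\psi(a_j^*\Delta a_j)\big).$$
Symmetrization, the contraction principle and $\|\Delta\|_1=1$ give
$$\mathbb EF\le\frac2\eta\,\mathbb E\Big\|\sum_j\zeta_ja_ja_j^*\Big\|,$$
where the $\zeta_j$ are independent random signs.

For a unit vector $u$ we have $|u^*a_j|\le2\|\sqrt d\,M_j^*u\|_2$. So the variables $\zeta_j|u^*a_j|^2$ are centered, with subexponential norm $O(k)$. Bernstein's inequality on a $1/4$-net of the sphere, of size at most $9^{2d}$, bounds the last expectation by $O(k\sqrt{Nd})$ when $d\le N$.

We now fix $\varepsilon$ so small that $\mathbb EF\le pN/4$. By the bounded differences inequality, $F\le pN/2$ with probability at least $1-e^{-p^2N/8}$. On this event,
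$$\#\{j:a_j^*\Delta a_j\le-\eta\}\ge pN/2\qquad\text{for all }\Delta\in\mathcal D. \tag{3.4}$$
The indices counted here lie in $J$, so $\sum_{j\in J}(b_j^*\Delta b_j)_-\ge pN\eta/(2d)$. Hence (P2) holds for every $\delta\le p\eta/2$.

### 3.2 The off-diagonal block

The first half of $\Gamma$ measures the rows of $Y$ separately. It is poorly conditioned on a few rows, and it gives little $\ell_1$ mass when $Y$ is sparse. The second half of $\Gamma$ repairs both defects, through the usual splitting into a sparse part and a spread part.

**Lemma 3.1.** *Let $1\le s\le d$ be an integer, let $0<\alpha\le1$, and suppose that $\|V_1\|\|h\|_2\le1/\alpha$. Suppose also that*

1. *the least singular value of $h^*M_j$ is at least $\alpha/\sqrt d$ for all but at most $s$ indices $j$;*
2. *$\|\operatorname{diag}(V_1^*Yh^*)\|_1\ge\alpha\|Y\|_2$ whenever $Y$ has at most $2s$ nonzero rows.*

*Then (P3) holds with $\delta=\frac13\alpha^3\sqrt{s/d}$.*

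*Proof.* Let $\gamma=\|\Gamma(Yh^*)\|_1$ and let $y_j$ be the rows of $Y$. We have $\sum_j\|y_jh^*M_j\|_2\le\gamma$. So the norms of the rows outside the exceptional set in (1) sum to at most $\gamma\sqrt d/\alpha$.

Form $Y'$ by keeping the exceptional rows and the $s$ largest other rows. Each discarded row has norm at most $\gamma\sqrt d/(\alpha s)$, so
$$\|Y-Y'\|_2\le\gamma\alpha^{-1}\sqrt{d/s}.$$
By (2), $\alpha\|Y'\|_2\le\gamma+\alpha^{-1}\|Y-Y'\|_2$. Together these give $\|Y\|_2\le3\alpha^{-3}\sqrt{d/s}\,\gamma$. ∎

We verify the hypotheses with $s=\lceil\sigma n\rceil$, for any sufficiently small constant $\sigma>0$. We no longer condition on $h$.

Fix $Y$ with $\|Y\|_2=1$. The numbers $d\,(V_1^*Yh^*)_{ii}$, $1\le i\le d$, are independent copies of $g^*Yf$, where $g$ and $f$ are independent standard Gaussian vectors. Since $\|Y\|\ge k^{-1/2}$, the variable $|g^*Yf|$ stochastically dominates $k^{-1/2}|g_1f_1|$. So there is $\alpha_0=\alpha_0(k)\in(0,1)$ with
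$$\mathbb P(|g^*Yf|<2\alpha_0)\le1/16 .$$
By Hoeffding's inequality, at least $7d/8$ of these $d$ numbers have modulus at least $2\alpha_0$, except with probability $e^{-d/128}$.

Put $\nu=\alpha_0/(8\Lambda^2)$. The matrices $Y$ with $\|Y\|_2=1$ and at most $2s$ nonzero rows have a $\nu$-net of size at most $\binom N{2s}(3/\nu)^{4sk}$. For small $\sigma$ this is at most $e^{d/256}$. So with high probability the preceding conclusion holds on the whole net.

Under (3.2), changing $Y$ by $\nu$ in Frobenius norm changes $\operatorname{diag}(V_1^*Yh^*)$ by at most $\alpha_0/8$ in $\ell_1$. Thus at most $d/8$ entries change by more than $\alpha_0/d$. With high probability, therefore,
$$\#\big\{i:|(V_1^*Yh^*)_{ii}|\ge\alpha_0/d\big\}\ge3d/4 \tag{3.5}$$
for all $Y$ with $\|Y\|_2=1$ and at most $2s$ nonzero rows. This gives hypothesis (2) for $\alpha\le3\alpha_0/4$.

For hypothesis (1), condition again on $h$ with $h^*h\succeq\frac14I$. Choose $\alpha\le\min(3\alpha_0/4,\Lambda^{-2})$ so small that each $R_j$ has least singular value below $\alpha$ with probability at most $\sigma/2$. These events are independent. By Hoeffding's inequality, at most $s$ of them occur, except with probability $e^{-\sigma^2N/2}$.

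### 3.3 Proof of Theorem 1.1

We have shown that (P1)–(P3) hold with high probability for some $\delta=\delta(k)$. The matrices (1.4) depend only on $\delta$ and the $M_j$. The range of $Z$ is a uniformly distributed $k$-dimensional subspace, independent of the $M_j$.

Multiply each matrix in (1.4) on the right by the same independent Haar matrix $W$. Each product is Haar distributed. The new map is $C$-stable at a fixed $E$ exactly when the old map is $C$-stable at $WE$. Since $WE$ is also uniform and independent of the $M_j$, Lemma 1.4 completes the proof. ∎

### 3.4 Arbitrarily fast exponential rates

We prove part 1 of Theorem 1.3. Now $k=1$, the $M_j$ are vectors, and we write $V=V_1$. Take $\sigma$ small enough that $s\le\min(d/4,pN/16)$. After decreasing $\sigma$ further if necessary, we can fix deterministic $M_j$ with the following properties.

- (a) $\|V\|\le\Lambda$.
- (b) Every $\Delta\in\mathcal D$ has at least $pN/2$ indices $j$ with $M_j^*\Delta M_j\le-\eta/(4d)$.
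- (c) For every unit vector $y$ with at most $2s$ nonzero entries, at least $d/2$ entries of $V^*y$ have modulus at least $\alpha_0/(4\sqrt d)$.
- (d) Every submatrix $V_S$ formed by $s$ rows of $V$ satisfies $V_SV_S^*\succeq\frac14I$.

Indeed, Gaussian $M_j$ have all four properties with high probability. Property (a) is part of (3.2). Property (b) follows from (3.4), because $q_j$ is now a scalar of modulus at most $2$ on $J$. Property (c) follows from (3.5), because a vector $h$ with $\|h\|_2\le2$ has at most $d/4$ entries of modulus above $4/\sqrt d$. Property (d) follows from (3.1) and a union bound over $S$.

Draw a new Gaussian vector $Z=\binom hz$ with entries of variance $1/d$. Let $0<t\le t_0$, where $t_0$ is a sufficiently small absolute constant. Call $Z$ *good* if $\|Z\|_2\le1/t$ and each of $Z$ and $Vh$ has at most $s$ entries of modulus below $t/\sqrt d$.

By (d), any $s$ entries of $\sqrt d\,Z$, or of $\sqrt d\,Vh$, form a Gaussian vector with covariance at least $\frac14I$. They all have modulus below $t$ with probability at most $(C''t)^s$, where $C''$ is absolute. Hence
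$$\mathbb P(Z\text{ is not good})\le2^{n/2}e^{-d/(4t^2)}+2\cdot2^n(C''t)^s\le t^{\sigma n/2}.$$

Let $Z$ be good. Then $\|h\|_2\ge t/2$. Each of $z$ and $Vh$ has at most $\Lambda^2t^2d\le s$ entries of modulus above $t^{-2}/\sqrt d$. Since $|h^*M_j|=|(Vh)_j|$, the scalars $q_j=z_j/(h^*M_j)$ satisfy $t^3\le|q_j|\le t^{-3}$ on a set $J$ that omits at most $4s\le pN/4$ indices. By (b),
$$\sum_{j\in J}(b_j^*\Delta b_j)_-\ge\frac{pN}4\cdot\frac{\eta t^6}{4d}\qquad\text{for all }\Delta\in\mathcal D .$$
By (c), every unit $y$ with at most $2s$ nonzero entries satisfies
$$\sum_i|(V^*y)_i|\,|h_i|\ge\frac d4\cdot\frac{\alpha_0t}{4d}.$$
So Lemma 3.1 applies with $\alpha$ equal to a constant multiple of $t$.

It follows that (P1)–(P3) hold with $\delta=t^7$. Lemma 1.4 gives stability with constant $10^{10}t^{-182}\le t^{-200}$. Given $C\ge t_0^{-200}$, take $t=C^{-1/200}$ and multiply by a Haar matrix as in Section 3.3. The failure probability is at most $C^{-\sigma n/400}$. ∎

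## 4 Lower bounds

*Proof of Theorem 1.2.* Let $E$ be the range of $\rho$. The tangent space at $\rho$ to the manifold of density matrices of rank $k$ is
$$T_0=\{H=H^*:H_{T^\perp}=0,\ \operatorname{Tr}H=0\}.$$
Its real dimension is $2kn-k^2-1$ in the complex case and $kn-\binom k2-1$ in the real case. Both are at least $\beta kn-k^2-1$.

Let $u_1,\dots,u_n$ be the first measurement basis. Since $\sum_i\|Pu_i\|_2^2=k$, there is a set $S$ of $k^2+2$ indices with
$$\sum_{i\in S}\|Pu_i\|_2^2\le\frac{k(k^2+2)}n\le\frac{3k^3}n .$$
Require every entry of $\mathcal A(H)$ to vanish, except those belonging to $u_i$ with $i\in S$. These are at most $\beta kn-k^2-2$ linear equations, so some nonzero $H\in T_0$ satisfies them. As $H=PH+P^\perp HP$, Cauchy–Schwarz gives
$$\|\mathcal A(H)\|_1\le\sum_{i\in S}\|Pu_i\|_2\big(\|Hu_i\|_2+\|HP^\perp u_i\|_2\big)\le2\sqrt{\frac{3k^3}n}\,\|H\|_2<\frac{4k^{3/2}}{\sqrt n}\|H\|_1 .$$
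Now take $X$ close to $\rho$ on a smooth curve of rank-$k$ density matrices with tangent $H$ at $\rho$. ∎

*Proof of part 2 of Theorem 1.3.* We may assume $n\ge5$ and $C\ge2$. For $n\ge5$, no three orthonormal bases of $\mathbb C^n$ distinguish all pure states [4, 5]. So the kernel of $\mathcal A$ contains a traceless Hermitian matrix of rank two. After scaling, it equals $H=uu^*-yy^*$ with $u,y$ orthonormal.

If $\mathcal A$ is $C$-stable at the line through a unit vector $x$, then (1.2) gives $2\le C(1-|x^*y|^2)$. For uniformly distributed $x$, this inequality fails with probability $(2/C)^{n-1}$. Averaging over the bases and applying Fubini's theorem gives the claim. ∎

### 4.1 Consequences for Wright's conjecture

Three observables cannot serve all pure states. They can, however, serve any prescribed family whose metric entropy is a small multiple of $n$.

The function $X\mapsto\operatorname{Tr}X_-$ is $1$-Lipschitz in the trace norm. Replacing $P$ by another projection $P'$ therefore changes the last term of (1.2) by at most $2\|P-P'\|\|H\|_1$. So $C$-stability at $E$ implies $2C$-stability at every $E'$ with $\|P-P'\|\le1/(4C)$. A union bound now gives the following.

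**Corollary 4.1.** *Let $n\ge n_k$, and fix a family of $k$-dimensional subspaces of $\mathbb F^n$ that has a $1/(4C_k)$-net of size at most $e^{c_kn/2}$ in the metric $\|P-P'\|$. With probability at least $1-e^{-c_kn/2}$, the map $\mathcal A$ of Theorem 1.1 is $2C_k$-stable at every member of the family.*

For example, consider the pure states of $\log_2n$ qubits that can be prepared from a fixed state by at most $G\le n$ two-qubit gates. Discretizing each gate gives a net of constant radius and size $e^{O(G\log n)}$. For large $n$, three fixed observables therefore allow stable recovery by (1.1) of all these states at once, provided that $G$ is at most a small constant times $n/\log n$.

## 5 Dual certification

In [1], exact recovery is deduced from an approximate dual certificate. Here an exact certificate, with bounded coefficients and a spectral gap, follows from stability.

**Corollary 5.1.** *If $\mathcal A$ is $C$-stable at $E$, there are real diagonal matrices $D_i$ with $\|D_i\|\le C$ such that $Y=\sum_{i=1}^rU_i^*D_iU_i$ satisfies $YP=0$ and $Y\succeq P^\perp$.*

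*Proof.* Otherwise the compact convex set $\{\mathcal A^*(\lambda)-P^\perp:\|\lambda\|_\infty\le C\}$ is disjoint from the closed cone of positive semidefinite matrices supported on $E^\perp$. Strict separation gives a Hermitian $H$ with $H_{T^\perp}\succeq0$ and
$$C\|\mathcal A(H)\|_1<\operatorname{Tr}(P^\perp H)\le\|H\|_1 .$$
This contradicts (1.2). ∎

Take $k=1$ and $\mathbb F=\mathbb C$, and fix a good realization of the bases. For large $n$, all but an exponentially small fraction of pure states $x$ are then gapped ground states of a sum of three bounded terms, diagonal in the same three bases. The quantity $\operatorname{Tr}(Y\rho)$ vanishes at $\rho=xx^*$ and is at least $1-x^*\rho x$ for every state $\rho$. It can be estimated to accuracy $\epsilon$ from $O(\epsilon^{-2})$ copies, independently of $n$.

## 6 Discussion

For fixed rank $k$ and large dimension, recovering a fixed state with a dimension-free noise constant takes exactly $2k+1$ complex observables, or $k+1$ real ones. PhaseLift attains these numbers.

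The same measurements are also efficient in copies. If each observable is measured on $m$ copies of $\rho$, the empirical frequencies satisfy $\mathbb E\|w\|_1\le r\sqrt{n/m}$. By (1.3), $O_k(n/\epsilon^2)$ copies recover a fixed state of rank $k$ to trace distance $\epsilon$ with probability at least $0.9$. For fixed $k$, this order is optimal even for collective measurements [17]. For a general state, taking $E$ to be spanned by its top $k$ eigenvectors adds only $C_k$ times the sum of the remaining eigenvalues to the error.

The bases used here are strongly dependent, and Theorem 1.1 makes no claim about independent Haar bases. Our constants are large, and we have not determined the best dependence of $C_k$ on $k$.
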